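# A universal travelling wave in quantum operator growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lanczos algorithm turns Heisenberg evolution into the motion of a particle on a chain whose hopping amplitudes are almost never known. We show that the late-time wavefunction can be found without them. Let $\Phi$ be the density of an even spectral measure with an exponential moment, as locality provides. If $\int(1+\omega^4)^{-1}\log\Phi\,d\omega>-\infty$, the wavefunction becomes a rigid travelling wave in an intrinsic coordinate on the chain, and any singular spectrum is left behind. Its profile is the Fourier transform of the minimum-phase square root of $\Phi$. No smoothness is assumed. Among spectral functions with locally integrable logarithm the condition is sharp: when it fails, the wave disperses.

For tails $e^{-\pi|\omega|/2\alpha+O(W(|\omega|))}$, with $W$ nondecreasing, $\int^\infty W\omega^{-2}d\omega<\infty$ and no singular spectrum at high frequency, we prove that the Krylov complexity satisfies $e^{-2\alpha t}\mathcal K(t)\to A$. We give $A$ in closed form, and it is positive exactly when $\log\Phi$ is locally integrable. Finally, a hydrodynamic divergence $|\omega|^\rho$ of an otherwise regular $\Phi$ gives the wave a power-law wake, whose ratio to the autocorrelation function depends only on $\rho$.

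## I. Introduction

Expanding a Heisenberg operator in its Lanczos basis gives a wavefunction $\varphi_n(t)$ on the sites $n=0,1,\dots$ of a chain. Its mean position is the Krylov complexity $\mathcal K(t)$ [2]. The spectral function $\Phi$ determines this wavefunction, but only through the Lanczos coefficients $b_n$, which depend on $\Phi$ in a highly nonlinear way. Outside solvable families, the late-time behavior is usually found numerically or by treating $b_n$ as a smooth function of $n$.

Lunt, Kriecherbauer, McLaughlin and von Keyserlingk [1] showed that the far end of the chain has a universal description in frequency space. Their proof needs $\log\Phi$ to continue analytically to a cone. They point out that physical spectral functions need not be analytic, and they ask how conservation laws affect Krylov complexity at late times.

This paper determines the late-time wavefunction itself, under a condition that only prevents $\Phi$ from being too small. The result is

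$$
\varphi_n(t)=\sqrt{\tau_{n+1}-\tau_n}\,\big[F(t-\tau_n)+o(1)\big],\qquad n\to\infty, \tag{1}
$$

uniformly in $t\ge0$. Here $\tau_n$ is an arrival time attached to site $n$, and $F$ is an explicit integral transform of $\Phi$. For a wide class of exponential tails we also find $\tau_n$ up to $o(1)$. This gives the leading asymptotics of every positive moment of the position, including the constants.

### A. Relation to previous work

The law $\mathcal K\propto e^{2\alpha t}$ comes from Parker et al. [2], who solved the Meixner–Pollaczek chains exactly. A chiral wave appears in the continuum approximation of Barbón et al. [3]; see also [4]. That approximation assumes smooth $b_n$, whereas low-frequency structure makes the coefficients stagger [1] and visibly changes $\mathcal K$ [5]. Ref. [6] obtains exponential growth, with an expression for its coefficient, from waves falling towards a holographic horizon. For bounded spectra, Szegő asymptotics give the late-time slope and offset of $\mathcal K$ [7, 8], and the phase of the Szegő function enters in [8]. We know of no earlier proof that $e^{-2\alpha t}\mathcal K(t)$ converges for a general class of spectral functions.

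The closest mathematical result is that of Bessonov and Denisov [9]. They prove that Krein strings and Dirac operators carry travelling waves exactly when $\int(1+\omega^2)^{-1}\log\Phi\,d\omega>-\infty$, and they express the profile through the Szegő function. Wave operators for bounded Jacobi matrices are studied in [10]. These results do not apply here, because an exponential moment forces that logarithmic integral to diverge, and our Jacobi matrices are unbounded. There is then neither a classical Szegő function nor a sharp wavefront. Christoffel functions in the divergent regime are estimated in [11].

Theorem 1 below is a preparatory result of Rakhmanov type. Its proof adapts the methods of Máté, Nevai and Totik [12] and Khrushchev [13], and related statements appear in [14, 15]. We also borrow semicontinuity of entropy from [16], and the idea of a regularized Szegő function from [17]. The main results are Theorems 2–5.

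## II. Synopsis

### A. Mechanism

Terminate the continued fraction for the Green's function at level $n$ by a suitable constant. This produces an approximate spectral function $1/|E_n|^2$, where $E_n$ is a polynomial with no zeros in the upper half-plane. Moment matching alone forces $1/|E_n|^2\to\Phi$ in measure.

Since $E_n$ has no zeros there, its modulus determines its phase. The phase diverges with $n$, but under our condition only its linear part $-\tau_n\omega$ diverges. A linear phase is a time delay, and this gives Eq. (1). The next term of the phase is cubic, and its divergence causes dispersion.

### B. Scope

Like those of [1], our hypotheses concern $\Phi$. We do not verify them for a generic nonintegrable lattice Hamiltonian. We obtain no rates of convergence, and we compute $\tau_n$ explicitly only for exponential and quasi-exponential tails.

### C. Reader's guide

Sections III and IV give the notation and assumptions. Sections V–VIII state the results. The proofs are in the Supplemental Material and do not use the Riemann–Hilbert analysis of [1].

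## III. Background

Let $\mathcal L$ be the Liouvillian and $O_0$ a normalized self-adjoint operator. Write

$$
C(t)=(O_0|e^{i\mathcal Lt}|O_0)=\int e^{ixt}d\mu(x),\qquad d\mu=\frac{\Phi(x)}{2\pi}\,dx+d\mu_s,
$$

with $\mu_s$ singular. We identify Krylov space with $L^2(\mu)$, whose norm is $\|\cdot\|$. The Lanczos operators become the orthonormal polynomials $p_n$, with $xp_n=b_{n+1}p_{n+1}+b_np_{n-1}$. Let $\mathcal Q_n$ project onto the fast space spanned by $\{p_k\}_{k\ge n}$.

The wavefunction, the weight at or beyond site $n$, and the current into that region are the real quantities

$$
\varphi_n(t)=(-i)^n\!\int e^{ixt}p_n\,d\mu,\qquad
\Pi_n(t)=\|\mathcal Q_ne^{ixt}\|^2,\qquad
j_n=\Pi_n'=2b_n\varphi_{n-1}\varphi_n .
$$

Let $N_t$ be a random site with $\mathbb P(N_t=n)=\varphi_n(t)^2$, so that $\mathcal K(t)=\mathbb EN_t$.

For $\operatorname{Im}z>0$, put

$$
C_n(z)=\int\frac{p_n(x)}{z-x}\,d\mu(x),\qquad
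S_n(z)=\Big\|\mathcal Q_n\frac1{z-x}\Big\|^2=\sum_{k\ge n}|C_k(z)|^2 .
$$

The Green's function is $G=C_0$. The level-$n$ Green's function of [1] is $G_n=C_n/(b_nC_{n-1})$.

**Definition.** The *clock* of the chain is

$$
\tau_n=-\tfrac12\log\big(2S_n(i)\big),\qquad \Delta_n=\tau_{n+1}-\tau_n. \tag{2}
$$

The resolvent at $z=i$ damps the evolution by $e^{-t}$, so $\tau_n$ measures the time needed to reach site $n$. It increases to infinity.

## IV. Statement of assumptions on the spectral function

The following holds throughout.

**(L)** $\mu$ is an even probability measure with infinite support, and $\int e^{c|x|}d\mu<\infty$ for some $c>0$.

The exponential moment is the standard consequence of locality at high temperature [18]. It implies that polynomials are dense in $L^2(\mu)$ and that the moments determine $\mu$. The next two assumptions are imposed only where stated.

**(S)** $\displaystyle\int_{\mathbb R}\frac{\log\Phi(x)}{1+x^4}\,dx>-\infty$.

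**(E)** There are $\alpha,R>0$ and a nondecreasing $W\ge0$ with $\int_1^\infty W(x)x^{-2}dx<\infty$, such that $\mu_s$ is supported in $[-R,R]$ and

$$
\Phi(x)=e^{-\pi|x|/2\alpha}h(x),\qquad |\log h(x)|\le W(|x|)\quad\text{for }|x|>R .
$$

Condition (S) holds whenever $\log\Phi$ is locally integrable and $\Phi(x)\ge e^{-|x|^p}$ for large $|x|$, with $p<3$. It therefore covers the exponential, $e^{-c|x|\log|x|}$ and Gaussian tails discussed in [1]. It allows jumps, power-law singularities and zeros, and singular spectrum such as a Drude peak.

Condition (E) is a spectral form of the operator growth hypothesis [2]. It allows any prefactor $h$ with $|\log h|=O(|x|^{1-\epsilon})$, however rough.

## V. White noise in the fast space

The memory function formalism models the fast space by a frequency-independent Green's function. The following theorem says exactly when this becomes correct.

**Theorem 1.** *Assume (L). Then $G_n(x+i0)/G_n(i)\to1$ in Lebesgue measure on bounded intervals if and only if $\Phi>0$ almost everywhere. In that case $G_n(z)/G_n(i)\to1$ locally uniformly for $\operatorname{Im}z>0$.*

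## VI. Universality of the operator wavefunction

### A. The travelling wave

For even real $\ell$ and $\operatorname{Im}z>0$, define

$$
\mathcal H_0[\ell](z)=\frac{-iz}{\pi}\int_{\mathbb R}\frac{\ell(x)\,dx}{x^2-z^2},\qquad
\mathcal H[\ell](z)=(1+z^2)\,\mathcal H_0\Big[\frac{\ell}{1+x^2}\Big](z). \tag{3}
$$

The first is the usual Schwarz integral. The second needs only $\int|\ell|(1+x^4)^{-1}dx<\infty$. Both have boundary values with real part $\ell$. Under (S), set

$$
D=\exp\big(\tfrac12\mathcal H[\log\Phi]\big),\qquad
F(s)=\frac1{2\pi}\int_{\mathbb R} e^{-ixs}D(x)\,dx. \tag{4}
$$

Thus $|D|^2=\Phi$ on the real line, and $D$ has no zeros above it. The function $F$ is real, smooth and vanishes at infinity, and $\int F^2=1-\mu_s(\mathbb R)$.

**Theorem 2.** *Assume (L) and (S). Then $\Delta_n\to0$, and the following hold.*

*(a) As $n\to\infty$, uniformly in $t\ge0$,*

$$
\Delta_n^{-1/2}\varphi_n(t)-F(t-\tau_n)\to0,\qquad j_n(t)-F(t-\tau_n)^2\to0 .
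$$

*(b) For every real $s$,*

$$
\lim_{t\to\infty}\mathbb P\big(t-\tau_{N_t}\le s\big)=\int_{-\infty}^sF(u)^2\,du .
$$

*(c) If $\mu_s=0$, then $\sum_n\big|\varphi_n(t)-\sqrt{\Delta_n}\,F(t-\tau_n)\big|^2\to0$ as $t\to\infty$.*

In particular, the current through a distant bond is asymptotically nonnegative, so backflow disappears. Any irregularity of the Lanczos coefficients is absorbed by the clock.

### B. Dispersion transition

**Theorem 3.** *Assume (L), and let $\log\Phi$ be locally integrable. If (S) fails, then $\sup_t|j_n(t)|\to0$. Consequently the limiting peak current $\lim_n\sup_{t\ge0}j_n(t)$ exists in all cases, and it is positive if and only if (S) holds.*

This criterion does not refer to a clock, so no other choice of coordinate can rescue the wave. For $-\log\Phi=|x|^{p+o(1)}$ the transition lies at $p=3$. This is well inside the strongly confined phase $p>1$ of [1].

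## VII. Krylov complexity at the confinement transition

Exponential tails are the critical case in [1]. Under (E), with $\log\Phi$ locally integrable, define

$$
\boxed{\;\widetilde D(z)=\Big(\frac{-iz}{4e\alpha}\Big)^{-iz/2\alpha}
\exp\Big(\frac{-iz}{2\pi}\int_{\mathbb R}\frac{\log h(x)}{x^2-z^2}\,dx\Big)\;} \tag{5}
$$

using the principal branch. Let $\widetilde F(s)=\frac1{2\pi}\int e^{-ixs}\widetilde D(x)\,dx$.

**Theorem 4.** *Assume (L) and (E).*

*(a) If $\log\Phi$ is locally integrable, then $\tau_n-\frac1{2\alpha}\log n$ converges. Moreover, for every $k>0$,*

$$
\boxed{\;\lim_{t\to\infty}e^{-2\alpha kt}\,\mathbb EN_t^k
=A_k:=\frac1{2\pi}\int_{\mathbb R}\big|\widetilde D(x+ik\alpha)\big|^2dx\in(0,\infty).\;} \tag{6}
$$

*In particular, $\mathcal K(t)\sim A_1e^{2\alpha t}$.*

*(b) If in addition $\mu_s=0$, then*

$$
\lim_{t\to\infty}\sum_{n\ge1}\Big|\varphi_n(t)-\frac1{\sqrt{2\alpha n}}\,\widetilde F\Big(t-\frac{\log n}{2\alpha}\Big)\Big|^2=0 .
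$$

*(c) If $\log\Phi$ is not locally integrable, then $e^{-2\alpha kt}\,\mathbb EN_t^k\to0$ for every $k>0$.*

Part (c) includes spectral gaps, where it agrees with the suppression found by a continuum argument in [19].

**Example.** Take $\Phi=\mathcal N|x|^\rho\operatorname{sech}(\pi x/2\alpha)$, with $\rho>-1$ and normalization $\mathcal N$. The case $\rho=-\frac12$ is the hydrodynamic toy model of [1]. Matching moduli and using Stirling's formula gives

$$
\widetilde D(z)=\sqrt{\mathcal N/\pi}\,(-iz)^{\rho/2}\,2^{iz/2\alpha}\,\Gamma\Big(\frac12-\frac{iz}{2\alpha}\Big),\qquad
A_1=\frac{\mathcal N}{8\pi\alpha}\int_{\mathbb R}\frac{x\,(x^2+\alpha^2)^{\rho/2}}{\sinh(\pi x/2\alpha)}\,dx .
$$

For $\rho=0$ we have $\mathcal N=\pi/\alpha$ and $A_1=\frac14$. This agrees with the exact solution $\mathcal K=\sinh^2\alpha t$ [2].

In one dimension the expected tail carries an extra logarithm. Theorem 2 still applies, and the next result identifies the clock to leading order.

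**Proposition 1.** *Assume (L). Let $\log\Phi$ be locally integrable, let $\mu_s$ have compact support, and suppose $-\log\Phi(x)\sim\frac{\pi}{2\alpha}|x|\log^q|x|$ with $q\ge0$. Then*

$$
\tau_n\sim\frac{(\log n)^{1+q}}{2\alpha(1+q)} .
$$

For $q=1$ and $\mu_s=0$, Theorem 2(b) then gives $\log N_t/\sqrt{4\alpha t}\to1$ in probability.

## VIII. Hydrodynamic contributions to the wavefunction

Under (E), a hydrodynamic singularity changes the prefactor in Eq. (6) but not the exponential law. Its universal signature appears behind the front.

**Theorem 5.** *Assume (L), (S) and $\mu_s=0$. Let $\Phi(x)=|x|^\rho e^{\ell(x)}$, where $-1<\rho<0$, $\ell\in C^2(\mathbb R)$ and $\ell''$ is polynomially bounded. Then, as $s\to+\infty$,*

$$
F(s)\sim\frac{e^{\ell(0)/2}}{\Gamma(-\rho/2)}\,s^{-1-\rho/2},
$$

*and*

$$
\lim_{t\to\infty}\mathbb P\big(t-\tau_{N_t}>s\big)\sim
\frac{\pi}{\Gamma(2+\rho)\,\Gamma(-\rho/2)^2\sin(-\pi\rho/2)}\;C(s). \tag{7}
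$$

For diffusion in one dimension, $\rho=-\frac12$. The wake then has density proportional to $s^{-3/2}$, and the ratio in Eq. (7) is $2\sqrt{2\pi}/\Gamma(\frac14)^2\approx0.381$. The same exponent $3/2$ governs the tail behind the real-space operator front in random circuits with a conserved charge [20].

## References

[1] O. Lunt, T. Kriecherbauer, K. T-R McLaughlin and C. von Keyserlingk, *Emergent random matrix universality in quantum operator dynamics*, arXiv:2504.18311.

[2] D. E. Parker, X. Cao, A. Avdoshkin, T. Scaffidi and E. Altman, Phys. Rev. X **9**, 041017 (2019).

[3] J. L. F. Barbón, E. Rabinovici, R. Shir and R. Sinha, JHEP 10 (2019) 264.

[4] *Coherent fronts in Krylov chains beyond the conformal regime*, arXiv:2612.51017.

[5] A. Avdoshkin, A. Dymarsky and M. Smolkin, arXiv:2212.14429; H. A. Camargo, V. Jahnke, K.-Y. Kim and M. Nishida, arXiv:2212.14702.

[6] *Krylov holography*, arXiv:2612.50990.

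[7] D. Chakraborty, *Universality and emergent classicality in Krylov space*, arXiv:2611.03188.

[8] *Krylov complexity runs late. Part I*, arXiv:2612.44523.

[9] R. Bessonov and S. Denisov, *Szegő condition, scattering, and vibration of Krein strings*, arXiv:2203.07132.

[10] S. A. Denisov and G. Young, *Wave operators for Jacobi matrices*, arXiv:2604.18442.

[11] P. Gubkin, *Christoffel functions of measures on the real line with divergent logarithmic integral*, arXiv:2608.14834.

[12] A. Máté, P. Nevai and V. Totik, Constr. Approx. **1**, 63 (1985).

[13] S. Khrushchev, J. Approx. Theory **108**, 161 (2001).

[14] G. López Lagomasino, Constr. Approx. **5**, 199 (1989).

[15] C. Remling, Ann. of Math. **174**, 125 (2011).

[16] R. Killip and B. Simon, Ann. of Math. **158**, 253 (2003).

[17] S. Denisov and S. Kupin, J. Approx. Theory **139**, 8 (2006).

[18] D. A. Abanin, W. De Roeck and F. Huveneers, Phys. Rev. Lett. **115**, 256803 (2015).

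[19] *Krylov complexity of Wilson loops: from scalar fields to Yang–Mills theory*, arXiv:2612.25118.

[20] V. Khemani, A. Vishwanath and D. A. Huse, Phys. Rev. X **8**, 031057 (2018); T. Rakovszky, F. Pollmann and C. W. von Keyserlingk, Phys. Rev. X **8**, 031058 (2018).

[21] P. Koosis, *Introduction to $H_p$ Spaces* and *The Logarithmic Integral I* (Cambridge University Press).

[22] E. M. Stein, *Harmonic Analysis* (Princeton University Press, 1993), Ch. VIII.

---

# Supplemental Material

Write $dP=dx/\pi(1+x^2)$, and let $\mathbb C_+$ be the upper half-plane. Constants $B,B',\dots$ do not depend on $n$ or $t$. We use three classical facts [21, 22].

- **Kolmogorov.** If $\ell_n\to0$ in $L^1(P)$, the boundary values of $\mathcal H_0[\ell_n]$ tend to zero in $P$-measure.
- **Luzin–Privalov.** An analytic function on $\mathbb C_+$ with nontangential limit zero almost everywhere vanishes identically.
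- **Van der Corput.** If $\vartheta$ is real and $|\vartheta'''|\ge\lambda$ on an interval $J$, then $|\int_Je^{i\vartheta}|\le B\lambda^{-1/3}$ with an absolute constant $B$.

## S1. The constant terminator

The Cauchy transforms satisfy

$$
zC_k=b_{k+1}C_{k+1}+b_kC_{k-1}+\delta_{k0},\qquad b_n(p_nC_{n-1}-p_{n-1}C_n)=1 ,
$$

with $C_{-1}=0$. Multiply the recurrence by $\overline{C_k}$, take imaginary parts and sum over $k<n$. Since $\operatorname{Im}z\,S_0=-\operatorname{Im}G$, we obtain

$$
\operatorname{Im}z\,S_n=-\operatorname{Im}G-\operatorname{Im}z\sum_{k<n}|C_k|^2=-b_n\operatorname{Im}(C_n\overline{C_{n-1}}). \tag{S1}
$$

The left side is positive because $\mu$ has infinite support. Hence no $C_n$ vanishes in $\mathbb C_+$, and $u_n=iC_n/C_{n-1}=ib_nG_n$ satisfies

$$
\operatorname{Im}z\,S_n=b_n|C_{n-1}|^2\operatorname{Re}u_n,\qquad
\frac{S_{n-1}}{S_n}=1+\frac{\operatorname{Im}z}{b_n\operatorname{Re}u_n}. \tag{S2}
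$$

By parity $g_n=u_n(i)$ is real, and so it is positive. Evaluating (S2) at $i$, and using $|C_n(i)|=g_n|C_{n-1}(i)|$, gives

$$
\frac1{b_ng_n}=e^{2\Delta_{n-1}}-1,\qquad \frac{g_n}{b_n}=1-e^{-2\Delta_n}. \tag{S3}
$$

Define

$$
E_n=(-i)^n\sqrt{\frac{b_n}{2g_n}}\,(p_n+ig_np_{n-1}),\qquad
\Theta_n=\frac{p_n-ig_np_{n-1}}{p_n+ig_np_{n-1}},\qquad
f_n=\frac{g_n-u_n}{g_n+u_n}.
$$

By interlacing, $p_n/p_{n-1}$ maps $\mathbb C_+$ into itself. Thus $E_n$ has no zeros in $\overline{\mathbb C_+}$, and $|\Theta_n|\le1$ there, with equality on $\mathbb R$. Also $E_n(i)>0$, and $|E_n|$ is even on $\mathbb R$. Finally, $|f_n|<1$ in $\mathbb C_+$ and $f_n(i)=0$.

On $\mathbb R$ put

$$
\Phi^{[n]}=|E_n|^{-2},\qquad r_n=\Phi/\Phi^{[n]},\qquad d\mu_n=\Phi^{[n]}\,dx/2\pi .
$$

**Lemma S1.**

*(i) In $\mathbb C_+$ and almost everywhere on $\mathbb R$, respectively,*

$$
2\operatorname{Im}z\,S_n=\frac{1-|f_n|^2}{|E_n|^2\,|1+f_n\Theta_n|^2},\qquad
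r_n=\frac{1-|f_n|^2}{|1+f_n\Theta_n|^2}. \tag{S4}
$$

*In particular, $E_n(i)=e^{\tau_n}$.*

*(ii) $\int|E_n|^2(1+x^2)^{-1}d\mu=\frac12$.*

*(iii) The measures $\mu_n$ and $\mu$ have the same moments through order $2n-2$. Hence $\mu_n\to\mu$ weakly.*

*Proof.* (i) The Wronskian gives

$$
\frac1{b_nC_{n-1}}=p_n+iu_np_{n-1}=\frac{g_n+u_n}{2g_n}\,(p_n+ig_np_{n-1})(1+f_n\Theta_n).
$$

Insert this in (S2) and use $1-|f_n|^2=4g_n\operatorname{Re}u_n/|g_n+u_n|^2$. This proves the first identity. By (S1), $2\operatorname{Im}z\,S_n$ has boundary values $\Phi$, which proves the second.

(ii) Induction on $n$ gives

$$
\mathcal Q_n\frac1{z-x}=\frac{b_n\big[p_n(x)C_{n-1}(z)-p_{n-1}(x)C_n(z)\big]}{z-x}.
$$

At $z=i$ the numerator is a multiple of $E_n(x)$ and equals $1$ at $x=i$. It is therefore $E_n(x)/E_n(i)$. Take norms and use $2S_n(i)=E_n(i)^{-2}$.

(iii) Let $q_n=p_nG-C_n$, a real polynomial of degree $n-1$. The rational function

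$$
G^{[n]}=\frac{q_n+ig_nq_{n-1}}{p_n+ig_np_{n-1}}
$$

has no poles in $\overline{\mathbb C_+}$ and vanishes at infinity. By the Wronskian, $-2\operatorname{Im}G^{[n]}=\Phi^{[n]}$ on $\mathbb R$. So $G^{[n]}$ is the Cauchy transform of $\mu_n$. Along the imaginary axis,

$$
G-G^{[n]}=\frac{C_n+ig_nC_{n-1}}{p_n+ig_np_{n-1}}=O(z^{-2n}),
$$

which matches the moments. Weak convergence follows because the moments determine $\mu$. ∎

To pass to the dynamics, set

$$
a_n(t)=\int e^{ixt}E_n\,d\mu=\sqrt{\frac{b_n}{2g_n}}\,\big(\varphi_n(t)+g_n\varphi_{n-1}(t)\big).
$$

Since $\varphi_n(-t)=(-1)^n\varphi_n(t)$,

$$
\varphi_n(t)=\sqrt{\frac{g_n}{2b_n}}\,\big[a_n(t)+(-1)^na_n(-t)\big],\qquad j_n(t)=a_n(t)^2-a_n(-t)^2. \tag{S5}
$$

## S2. Convergence of the modulus: proof of Theorem 1

**Lemma S2.** *Suppose $\Phi>0$ almost everywhere.*

*(i) $\sqrt{r_n}\to1$ in $L^2(P)$, and $\int|E_n|\,d\mu_s\to0$.*

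*(ii) Let $\nu$ be continuous, with $0\le\nu\le(1+x^2)^{-1}$ and $\int|\log\Phi|\,\nu\,dx<\infty$. Then $\int|\log r_n|\,\nu\,dx\to0$.*

*Proof.* Choose a set $\Omega$ of full Lebesgue measure with $\mu_s(\Omega)=0$.

(i) Lemma S1(ii) says that

$$
\int r_n\,dP+2\int\frac{|E_n|^2}{1+x^2}\,d\mu_s=1. \tag{S6}
$$

The arithmetic–geometric mean inequality gives $\sqrt r\ge\frac32\lambda-\frac12\lambda^3/r$. Take $\lambda^3=v\Phi$ with $v\ge0$ bounded and continuous. By weak convergence,

$$
\liminf_n\int\sqrt{r_n}\,dP\ge\frac32\int(v\Phi)^{1/3}dP-\int\frac{v\,d\mu}{1+x^2}.
$$

Let $v\to1_\Omega/\Phi$ in $L^1\big((1+x^2)^{-1}d\mu\big)$. Then $v\Phi\to1$ in $L^1(P)$, and the right side tends to $\frac32-\frac12=1$.

Together with (S6), this gives $\int(\sqrt{r_n}-1)^2dP\to0$. The singular term in (S6) therefore tends to zero, and Cauchy–Schwarz gives $\int|E_n|\,d\mu_s\to0$.

(ii) By (i), $\log^+r_n\le|r_n-1|\to0$ in $L^1(P)$. It remains to show that $\liminf\int\nu\log r_n\,dx\ge0$.

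Use $\log r\ge\log\lambda+1-\lambda/r$ with $\lambda=v\Phi$, where $v$ is continuous with values in $[1/L,L]$. This gives

$$
\liminf_n\int\nu\log r_n\,dx\ge\int\big[\log(v\Phi)+1-v\Phi\big]\nu\,dx-2\pi\int v\nu\,d\mu_s .
$$

By bounded approximation the same bound holds for Borel $v$ with values in $[1/L,L]$. Choose $v=1/L$ off $\Omega$, and on $\Omega$ let $v$ be $1/\Phi$ truncated to $[1/L,L]$. Then $|\log(v\Phi)|\le|\log\Phi|$ and $v\Phi\le1+\Phi$. The right side tends to zero as $L\to\infty$ by dominated convergence. ∎

*Proof of Theorem 1.* Suppose $\Phi>0$ almost everywhere. Rearranging (S4) on $\mathbb R$ gives

$$
1-|f_n|^2=\frac{2r_n}{1+r_n}\,\big(1+\operatorname{Re}f_n\Theta_n\big).
$$

The first factor is bounded and tends to $1$ in measure. The second is bounded and has $P$-mean $1$, because $f_n(i)=0$. Thus $f_n\to0$ in $L^2(P)$, and hence locally uniformly in $\mathbb C_+$. Now use $G_n/G_n(i)=(1-f_n)/(1+f_n)$.

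Conversely, (S4) gives $|f_n|=1$ almost everywhere on $\{\Phi=0\}$. There $G_n/G_n(i)$ is purely imaginary and cannot approach $1$. ∎

## S3. Convergence of the phase: proofs of Theorems 2 and 3

For even $\ell\in L^1(P)$, partial fractions give

$$
\mathcal H_0[\ell](z)=\mathcal H[\ell](z)-iz\int\ell\,dP. \tag{S7}
$$

The polynomial $E_n$ is outer and positive at $i$. Hence $\int\log|E_n|\,dP=\tau_n$, and

$$
E_n=\exp\big(-\tfrac12\mathcal H_0[\log\Phi^{[n]}]\big)=e^{-i\tau_nz}\exp\big(-\tfrac12\mathcal H[\log\Phi^{[n]}]\big). \tag{S8}
$$

### A. Proof of Theorem 2(a)

By (S8),

$$
U_n:=e^{i\tau_nz}E_nD=\exp\big(\tfrac12\mathcal H[\log r_n]\big).
$$

Apply Lemma S2(ii) with $\nu=(1+x^2)^{-2}$. It follows that $U_n\to1$ locally uniformly in $\mathbb C_+$, and in $P$-measure on $\mathbb R$ by Kolmogorov's theorem. Since $|U_n|=\sqrt{r_n}\to1$ in $L^2(P)$, we have $U_n\to1$ in $L^2(P)$.

On $\mathbb R$ we have $E_n\Phi=e^{-i\tau_nx}U_n\overline D$, and $F$ is real. Therefore

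$$
\sup_{t\in\mathbb R}|a_n(t)-F(t-\tau_n)|\le\frac1{2\pi}\int\sqrt\Phi\,|U_n-1|\,dx+\int|E_n|\,d\mu_s\longrightarrow0. \tag{S9}
$$

Here we used Cauchy–Schwarz and $\int(1+x^2)\Phi\,dx<\infty$.

Next, (S4) and $f_n\to0$ give, for each $y>0$,

$$
2y\,S_n(iy)=D(iy)^2e^{-2y\tau_n}\,(1+o(1)). \tag{S10}
$$

Put $X=e^{2\Delta_{n-1}}-1$. Compare (S10) at $y=2$ with (S2), using (S3) and $u_n(2i)/g_n\to1$. We obtain

$$
(1+X)^2(1+o(1))=1+2X(1+o(1)).
$$

This forces $X\to0$, so $\Delta_n\to0$. By (S3), $g_n/2b_n=\Delta_n(1+o(1))$.

Finally, $F(-t-\tau_n)\to0$ uniformly for $t\ge0$. Part (a) now follows from (S5) and (S9).

### B. Proof of Theorem 2(b) and (c)

We first show that no weight runs ahead of the wave. Let $z=\xi+i$. For real $x$ we have $|x^2-z^2|\ge|z|$, and so

$$
|\mathcal H[\ell](z)|\le B(1+\xi^4)\int\frac{|\ell|\,dx}{(1+x^2)^2}.
$$

For $\ell=\log\Phi^{[n]}$ the last integral is bounded in $n$, by Lemma S2(ii). The Schwarz lemma gives $(1+|f_n(z)|)/(1-|f_n(z)|)\le\xi^2+4$. Hence (S4) and (S8) yield

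$$
S_n(\xi+i)\le e^{-2\tau_n}e^{B'(1+\xi^4)} .
$$

Let $\chi_\epsilon(z)=e^{-\epsilon z^6}$. Represent $\chi_\epsilon(x)e^{ixt}$ by Cauchy's formula on the lines $\operatorname{Im}z=\pm1$, and apply $\mathcal Q_n$. For $t\ge0$,

$$
\Pi_n(t)^{1/2}\le\|1-\chi_\epsilon\|+\frac{e^t}{\pi}\int|\chi_\epsilon(\xi+i)|\,S_n(\xi+i)^{1/2}d\xi
\le\|1-\chi_\epsilon\|+B_\epsilon e^{t-\tau_n}.
$$

Since $\|1-\chi_\epsilon\|\to0$ as $\epsilon\to0$, we get $\lim_{L\to\infty}\limsup_n\Pi_n(\tau_n-L)=0$. Integrating the current from $\tau_n-L$ to $\tau_n+s$ now shows that

$$
\Pi_n(\tau_n+s)\to\int_{-\infty}^sF^2\qquad\text{locally uniformly in }s. \tag{S11}
$$

For (b), let $n$ be the first index with $\tau_n\ge t-s$. The probability in question is $\Pi_n(t)$, and $t-\tau_n\to s$. Apply (S11).

For (c), the sites with $|t-\tau_n|\le L$ contribute $o(1)$ by (a). Outside this window, $\varphi$ has weight $\int_{|s|>L}F^2+o(1)$ by (b). For the comparison wave, put $J_n=[t-\tau_{n+1},t-\tau_n]$. Then

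$$
\Delta_nF(t-\tau_n)^2\le\int_{J_n}F^2+\Delta_n\int_{J_n}|(F^2)'| . \tag{S12}
$$

Since $F,F'\in L^2$ and $\Delta_n$ is bounded, its weight outside the window is also uniformly small for large $L$. ∎

### C. Proof of Theorem 3

By Lemma S2(ii), $\ell_n=\log\Phi^{[n]}\to\log\Phi$ in $L^1_{\rm loc}$. Fix $L>0$. Splitting the integral in (S8), we have $E_n\Phi=V_ne^{i\vartheta_n}$ on $[-L,L]$, where

$$
V_n=\Phi\exp\big(-\tfrac12\mathcal H_0[\ell_n1_{[-2L,2L]}]\big),\qquad
\vartheta_n(x)=\frac{x}{2\pi}\int_{|u|>2L}\frac{\ell_n(u)\,du}{u^2-x^2}.
$$

By Kolmogorov's theorem, $V_n$ converges in measure. Also $|V_n|=\sqrt{\Phi r_n}\to\sqrt\Phi$ in $L^1[-L,L]$. Hence $V_n$ converges in $L^1[-L,L]$.

Since $\ell_n$ is even,

$$
\vartheta_n'''(x)=\frac3\pi\int_{|u|>2L}\frac{\ell_n(u)}{(u-x)^4}\,du .
$$

The positive part of $\ell_n$ has integral at most $\int\Phi^{[n]}dx=2\pi$. For the negative part, local convergence and the failure of (S) give $\int_{|u|>2L}\ell_n^-u^{-4}du\to\infty$. So $\vartheta_n'''\to-\infty$ uniformly on $[-L,L]$.

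Approximate the limit of $V_n$ by step functions and apply van der Corput's lemma. This gives

$$
\sup_t\Big|\int_{-L}^Le^{ixt}E_n\Phi\,dx\Big|\to0 .
$$

The singular part contributes $o(1)$ to $a_n$ by Lemma S2(i). By Lemma S1(ii), the region $|x|>L$ contributes at most $\big(\int_{|x|>L}(1+x^2)d\mu\big)^{1/2}$. Letting $L\to\infty$ gives $\sup_t|a_n(t)|\to0$, and (S5) proves the first claim.

When (S) holds, Theorem 2(a) shows that the limiting peak current is $\max F^2>0$. ∎

## S4. The clock for exponential tails: proofs of Theorem 4 and Proposition 1

In proving Theorem 4 we may take $\alpha=1$. Indeed, rescaling frequency moves the reference point in Eq. (2) along the imaginary axis. By (S10), this changes the clock only by a convergent sequence.

In subsections A–E, assume that $\log\Phi$ is locally integrable. Then (S) holds. Put

$$
I=\int\log h\,dP,\qquad 2\kappa=\log(4e)-I,\qquad \zeta=-iz .
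$$

Direct integration on the imaginary axis gives $\mathcal H[-\frac\pi2|x|]=\zeta\log\zeta$. With (S7),

$$
2\log D=\zeta(\log\zeta-I)+\mathcal H_0[\log h]. \tag{S13}
$$

Hence $\widetilde D=e^{i\kappa z}D$ and $\widetilde F(s)=F(s-\kappa)$. We first prove that

$$
\tau_n=\tfrac12\log n+\kappa+o(1). \tag{S14}
$$

### A. Upper bound on the clock

Let $\beta=2n$. For the complement of $[-\beta,\beta]$, the Green function with pole at infinity equals $\operatorname{arsinh}(1/\beta)$ at $i$. Harmonic measure seen from $i$ is

$$
dP_\beta=\sqrt{\frac{1+\beta^2}{\beta^2-x^2}}\;dP,\qquad |x|<\beta .
$$

Since $E_n$ has degree $n$, subharmonicity gives

$$
2\tau_n\le\int\log|E_n|^2\,dP_\beta+2n\operatorname{arsinh}(1/\beta).
$$

By Jensen's inequality and (S6),

$$
\int\log r_n\,dP_\beta\le\int\log\frac{dP_\beta}{dP}\,dP_\beta=O(1/\beta).
$$

Therefore

$$
2\tau_n\le1-\int\log\Phi\,dP_\beta+o(1). \tag{S15}
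$$

This step did not use (E).

The substitution $v=\sqrt{\beta^2-x^2}$ gives

$$
\frac\pi2\int|x|\,dP_\beta=\operatorname{arsinh}\beta=\log(4n)+o(1).
$$

Also $\int\log h\,dP_\beta\to I$. On $|x|\le\beta/2$ this follows by dominated convergence. The remaining region contributes $O(W(\beta)/\beta)=o(1)$. This proves the upper bound in (S14).

### B. A light cone

We use the classical multiplier construction [21]. For each $\epsilon>0$ there is an even probability density $m$ on $[-\epsilon,\epsilon]$ whose transform $M(x)=\int m(u)e^{ixu}du$ satisfies

$$
0\le M(x)\le B\,e^{-W(2|x|)-\sqrt{|x|}}. \tag{S16}
$$

To obtain it, take $M=\prod_k(\sin(c_kx)/c_kx)^2$, with $\#\{k:c_kx\ge e\}$ equal to $W(2x)+\sqrt x+O(1)$. The integral condition on $W$ gives $\sum c_k<\infty$. Deleting finitely many factors makes the support as small as required.

**Lemma S3.** *Let $0<\epsilon\le\frac1{10}$ and $\gamma=\log(6\epsilon)/\log\epsilon$. Let $m$ be any integrable function on $[-\epsilon,\epsilon]$, with transform $M$. Suppose $v$ is orthogonal to all polynomials of degree less than $n$, and $\int|v|^2(1+x^2)^{-1}d\mu\le1$. Then, for $t\ge0$,*

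$$
\Big|\int e^{ixt}Mv\,d\mu\Big|\le B_m\exp(-2\gamma ne^{-2t}),
$$

*where*

$$
B_m=B\|m\|_{L^1}+\Big(\int|M|^2(1+x^2)e^{\pi|x|/2}d\mu\Big)^{1/2}.
$$

*Proof.* The function $V(t)=\int e^{ixt}v\,d\mu$ is analytic for $|\operatorname{Im}t|<\pi/4$. It is bounded by $B$ on $|t|\le\frac12$, and it vanishes to order at least $n$ at zero. Hence $|V(t)|\le B(2|t|)^n$ on that disk.

The integral to be estimated is $V_m(t)=\int m(u)V(t+u)\,du$. It is bounded by $B_m$ on the whole strip, by Cauchy–Schwarz. It is bounded by $B_m(6\epsilon)^n$ on $|t|\le2\epsilon$.

The map $\tanh$ sends the strip conformally onto the unit disk, and $|\tanh t|\le\epsilon$ implies $|t|\le2\epsilon$. The three-circles theorem gives

$$
|V_m(t)|\le B_m\max(\epsilon,|\tanh t|)^{\gamma n}.
$$

For $t\ge0$ the maximum is at most $\exp(-2e^{-2t})$. ∎

### C. Lower bound on the clock

Suppose $\tau_n\le\frac12\log n+\kappa'$ along a subsequence. Apply Lemma S3 to $v=E_n$, with $n-1$ in place of $n$ and with the multiplier (S16), for which $B_m<\infty$. Put $t=\tau_n+s$ and pass to the limit using (S9). For every real $s$,

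$$
|(F*m)(s)|\le B_m\exp(-\lambda e^{-2s}),\qquad \lambda=2\gamma e^{-2\kappa'} .
$$

The transform $\int(F*m)(s)e^{izs}ds$ is thus the sum of an entire function, from $s<0$, and an $H^2(\mathbb C_+)$ function, from $s>0$. Its boundary values are $DM$. By Luzin–Privalov it equals $DM$ in $\mathbb C_+$. Since $M(iy)\ge1$,

$$
D(iy)\le\tfrac12B_m\,\Gamma(y/2)\,\lambda^{-y/2}.
$$

Stirling's formula now gives

$$
2\log D(iy)\le y\big(\log y-\log(2e\lambda)\big)+o(y),\qquad y\to\infty .
$$

On the other hand, (S13) gives $2\log D(iy)=y(\log y-I)+o(y)$, because $\log h\in L^1(P)$. Hence $2\kappa'\ge\log(4e\gamma)-I$. As $\epsilon\to0$ we have $\gamma\to1$, so $\kappa'\ge\kappa$. This proves (S14).

### D. Moments

Fix $\epsilon=\frac1{10}$ and take $M$ from (S16). For $\Lambda\ge1$, define

$$
M_\Lambda(x)=\frac{\int_{-\Lambda}^{\Lambda}M(x-u)\,du}{\int_{\mathbb R}M}\in[0,1].
$$

This is the transform of a function on $[-\epsilon,\epsilon]$ with $L^1$ norm $O(\Lambda)$. It has two further properties.

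- On $|x|\le\Lambda/2$, we have $1-M_\Lambda\le B\int_{\Lambda/2}^\infty e^{-\sqrt u}du$. With (L), this gives $\|1-M_\Lambda\|=O(\Lambda^{-l})$ for every $l$.
- On $|x|\ge2\Lambda$, we have $M_\Lambda(x)\le Be^{-W(|x|)}\int_{|x|/2}^\infty e^{-\sqrt u}du$. So the constant in Lemma S3 is $O(e^{2\Lambda})$.

By duality, $\Pi_n(t)^{1/2}$ is the supremum of $|\int e^{ixt}v\,d\mu|$ over unit vectors $v$ in the range of $\mathcal Q_n$. Write $v=(1-M_\Lambda)v+M_\Lambda v$ and choose $\Lambda=\frac12\gamma ne^{-2t}$. When $\Lambda\ge1$, Lemma S3 gives $\Pi_n(t)^{1/2}=O(\Lambda^{-l})+O(e^{-2\Lambda})$. Thus, for every $l>0$,

$$
\Pi_n(t)\le B_l\,(ne^{-2t})^{-l}\qquad(n\ge1,\ t\ge0). \tag{S17}
$$

Put $Y_t=e^{-2t}N_t$. By (S11) and (S14), for each $y>0$,

$$
\mathbb P(Y_t\ge y)\to\int_{-\infty}^{-\frac12\log y}\widetilde F^2 .
$$

The bound (S17) allows dominated convergence in $\mathbb EY_t^k=\int_0^\infty ky^{k-1}\mathbb P(Y_t\ge y)\,dy$. Hence

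$$
\mathbb EY_t^k\to\int e^{-2ks}\widetilde F(s)^2ds\in(0,\infty).
$$

This integral is finite for every $k>0$. As in subsection C, it follows that $\int\widetilde F(s)e^{izs}ds=\widetilde D(z)$ in $\mathbb C_+$. Plancherel's theorem gives Eq. (6), which completes part (a).

### E. Convergence in norm

Put $X_n=2n\Delta_n$. Summation by parts in (S14) gives $\sum_{1\le n<N}X_n=N+o(N)$.

By (S3), $b_n^{-2}=4\Delta_{n-1}\Delta_n(1+o(1))$. Since $\Delta_N$ is bounded,

$$
\sum_{1\le n<N}\log X_n\ge\log\frac{N!}{b_1\cdots b_N}-o(N).
$$

For each $a>1$, the functions $\varphi_N$ are uniformly bounded on $|\operatorname{Im}t|<\pi/4a$. Their Taylor series begin with $b_1\cdots b_N\,t^N/N!$. The Schwarz lemma gives $|\varphi_N(t)|\le B_a|\tanh at|^N$, and so $b_1\cdots b_N\le B_aa^NN!$. Letting $a\downarrow1$, we obtain $\sum_{1\le n<N}\log X_n\ge-o(N)$. Therefore

$$
\sum_{1\le n<N}\big(\sqrt{X_n}-1\big)^2\le\sum_{1\le n<N}\big(X_n-1-\log X_n\big)=o(N).
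$$

On each window $|t-\frac12\log n|\le L$, this gives $\sum\big(\sqrt{\Delta_n}-(2n)^{-1/2}\big)^2\to0$. By (S14), $F(t-\tau_n)-\widetilde F(t-\frac12\log n)\to0$ uniformly there. Outside the window use (S12), and its analogue with $\frac12\log n$ in place of $\tau_n$. Part (b) now follows from Theorem 2(c).

### F. A nonintegrable logarithm

Suppose $\log\Phi$ is not locally integrable, and put $\mu_\delta=\mu+\delta\,1_{[-R,R]}dx$.

The quantity $\Pi_n(t)$ is the squared distance from $e^{ixt}$ to the polynomials of degree less than $n$. It therefore increases with the measure. The same is true of

$$
\mathbb EN_t^k=\sum_{n\ge1}\big(n^k-(n-1)^k\big)\Pi_n(t).
$$

Both sides of Eq. (6) are homogeneous of degree one in the measure, so part (a) applies to $\mu_\delta$. Hence $\limsup_te^{-2kt}\,\mathbb EN_t^k\le A_k(\mu_\delta)$.

As $\delta\downarrow0$, the Poisson integral of the corresponding $\log h_\delta$ decreases to $-\infty$ at every point of $\mathbb C_+$. So $A_k(\mu_\delta)\to0$ by dominated convergence. This completes the proof of Theorem 4. ∎

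### G. Proof of Proposition 1

Put $c=\pi/2\alpha$. The upper bound follows from (S15), since

$$
-\int\log\Phi\,dP_\beta\sim\frac{2c}{\pi}\,\frac{(\log n)^{1+q}}{1+q}.
$$

For the lower bound, let $m_{2k}=\int x^{2k}d\mu$ and

$$
T(x)=\sum_{k=0}^{n-1}\frac{x^{2k}}{(k+1)^2m_{2k}}\ge1 .
$$

Lemma S1(iii) gives $\int T\Phi^{[n]}dP\le4$. By Jensen's inequality,

$$
2\tau_n=-\int\log\Phi^{[n]}dP\ge\int\log T\,dP-\log4 .
$$

Splitting the moment integral at $|x|=k^{1-\epsilon}$, and then letting $\epsilon\to0$, gives

$$
m_{2k}^{1/2k}\le(1+o(1))\,\frac{2k}{ec\log^qk}.
$$

Keep only the term $k=\lfloor\frac12cx\log^qx\rfloor$ in $T$. For any $\epsilon>0$, this gives $\log T(x)\ge(1-\epsilon)cx\log^qx$ on $x_\epsilon\le x\le n/\log^{q+1}n$, for large $n$. Integrating against $P$ gives the matching lower bound. ∎

## S5. The hydrodynamic wake: proof of Theorem 5

Since $\mathcal H[\log|x|]=\log(-iz)$, we have

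$$
D(x)=(-ix)^{\rho/2}D_1(x),\qquad D_1=\exp\big(\tfrac12\mathcal H[\ell]\big).
$$

The boundary function $\mathcal H[\ell]$ is $C^1$ with polynomially bounded derivative. To see this near a point $x_0$, split $\ell/(1+u^2)$ with a smooth cutoff of unit size around $x_0$. The local piece is controlled by its $C^2$ norm. For the remaining piece, the differentiated kernel is $O\big((1+x_0^2)/(1+u^2)\big)$, and (S) applies.

By (L) and Cauchy–Schwarz, $|D_1|=e^{\ell/2}$ has finite moments of every order. Hence $D_1,D_1'\in L^1$. By symmetry, $D_1(0)=\sqrt c$, where $c=e^{\ell(0)}$.

It follows that

$$
(-ix)^{\rho/2}\big[D_1(x)-\sqrt c\,(1-ix)^{-2}\big]
$$

is integrable and absolutely continuous, with integrable derivative. Its Fourier transform is therefore $o(1/s)$. Transforming the subtracted term exactly gives

$$
F(s)=\frac{\sqrt c}{\Gamma(-\rho/2)}\int_0^s(s-u)^{-1-\rho/2}\,ue^{-u}\,du+o(1/s)
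\sim\frac{\sqrt c}{\Gamma(-\rho/2)}\,s^{-1-\rho/2}.
$$

By Theorem 2(b),

$$
\lim_{t\to\infty}\mathbb P(t-\tau_{N_t}>s)=\int_s^\infty F^2\sim\frac{c\,s^{-1-\rho}}{(1+\rho)\,\Gamma(-\rho/2)^2}.
$$

The same subtraction argument, applied to $\Phi-c|x|^\rho e^{-|x|}$, gives

$$
C(s)\sim\frac c\pi\,\Gamma(1+\rho)\sin(-\pi\rho/2)\,s^{-1-\rho}.
$$

Dividing the last two expressions proves Eq. (7). ∎
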